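# The Computational Limits of Graph Matching in Errorfully Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the corrupting channel model, each vertex pair of an arbitrary graph is flipped independently with probability $p$, the vertices are shuffled, and the shuffle must be recovered. Arroyo, Sussman, Priebe and Lyzinski asked whether this can be done in polynomial time, and where the computational limits lie. We answer these questions for every fixed rational $p\in(0,1/2)$. Computing the maximum likelihood estimator (MLE) is NP-hard, although the noise is random. Deciding whether a graph is matchable, and deciding whether two graphs are distinguishable after corruption, are complete for logspace statistical zero knowledge under randomized reductions. Recovering the shuffle is hard for that class even when the MLE is promised to be strongly consistent. Finally, the model has a statistical–computational gap if and only if one-way functions of logarithmic depth exist. In particular, if factoring is hard, there are graphs on which the MLE matches almost every vertex and every efficient estimator matches almost none.

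*Keywords:* Graph matchability, corrupting channel, statistical zero knowledge, one-way functions

## 1 Introduction

Two networks measured on the same individuals can be compared vertex by vertex only after their vertices have been aligned. Graph matching seeks this alignment from the edges alone. Its success is welcome in the comparison of biological networks, and unwelcome when one network was anonymized to protect its members (Narayanan and Shmatikov, 2009). In both settings one wants to know whether the data determine the alignment, and whether it can then be found in reasonable time. This paper studies the difference between these two questions when no distribution is assumed for the underlying graph.

### 1.1 The graph matching problem

Given adjacency matrices $A,B$ of order $n$, the graph matching problem (GMP) is to minimize $\|A-Q^TBQ\|_F$ over the set $\Pi_n$ of permutation matrices. Deciding whether the minimum is zero is graph isomorphism, which is solvable in quasipolynomial time (Babai, 2016).

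When the differences between the graphs are adversarial, the GMP is NP-hard even for trees (Grohe et al., 2018); see Dahan et al. (2026) for additive approximations. O'Donnell et al. (2014) showed that nearly isomorphic graphs are hard to align approximately, assuming Feige's random 3XOR hypothesis. Theirs is the closest earlier hardness result. In these reductions the instance dictates where the two graphs differ, so they do not apply to independent noise.

For correlated Erdős–Rényi graphs, polynomial-time algorithms are known at constant correlation (Mao et al., 2023; Ding and Li, 2023), and there is low-degree evidence of hardness at weaker correlation (Ding, Du and Li, 2023). Ding, Fei and Wang (2023) treat inhomogeneous random graphs at vanishing noise. All of these results use the randomness of the underlying graph.

### 1.2 Graph matchability and efficient estimation

Arroyo et al. (2018) introduced the corrupting channel model, in which the graph is arbitrary and only the errors are random. They identified the solutions of the GMP with maximum likelihood estimators and gave conditions for consistency. They left open the existence of a polynomial-time algorithm and the computational limits of the model. We show that three natural tasks sit at three different levels.

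| Task | Complexity | Result |
|---|---|---|
| Compute the MLE | NP-hard | Theorem 2 |
| Decide whether the MLE will be correct | $\mathsf{SZK_L}$-complete | Theorem 4 |
| Match nearly as many vertices as is statistically possible | Hard exactly when one-way functions exist in $\mathsf{NC}^1$ | Theorem 6 |

Here $\mathsf{SZK_L}$ is the class of promise problems with statistical zero-knowledge proofs whose honest verifier and simulator run in logarithmic space. It contains most of the natural problems known to have statistical zero-knowledge proofs, including quadratic residuosity and decisional Diffie–Hellman. Dvir et al. (2011) introduced the class and proposed finding combinatorial complete problems for it. Theorem 4 gives two, whose inputs are just graphs.

The difficulty is that a reduction controls only $A$. Everything hidden from the observer consists of a uniform permutation and independent bit flips. Our main construction, Proposition 12, shows that this is enough to evaluate any local Boolean map on a hidden random input, and to make a secret recoverable only by way of the outputs.

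Section 2 describes the model and treats the computation of the MLE. Section 3 concerns exact recovery, and Section 4 recovery of almost all vertices. Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Maximum likelihood estimation in the corrupting channel

### 2.1 The channel

Throughout, $p\in(0,1/2)$ is a fixed rational number. Constants may depend on $p$, and logarithms are to base two.

**Definition 1** (Arroyo et al., 2018). For a graph $A$ on $n$ vertices and $P\in\Pi_n$, write $B\sim\mathrm C(A,p,P)$ if $B=P(A\oplus X)P^T$. Here $X$ is symmetric and hollow, with independent Bernoulli$(p)$ entries above the diagonal.

We take $P$ uniform and write $\mathrm C(A,p)$ for the resulting law of $B$. This loses nothing, since an algorithm may begin by shuffling $B$. The set of MLEs and its error probability are
$$\mathcal P^*=\operatorname*{argmin}_{Q\in\Pi_n}\|A-Q^TBQ\|_F,\qquad \mathrm{err}(A)=\mathbb P(\mathcal P^*\ne\{P\}).$$
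The elements of $\mathcal P^*$ are the posterior modes. If there are several, every estimator errs with conditional probability at least $1/2$. Hence every estimator $\hat P$ satisfies
$$\mathrm{err}(A)\le 2\,\mathbb P(\hat P\neq P).\tag{1}$$
By the Borel–Cantelli lemma, the MLE is strongly consistent along any sequence of graphs of increasing orders with $\mathrm{err}(A)\le n^{-2}$.

### 2.2 Computing the estimator

One might hope that random errors make the GMP easy. They do not.

**Theorem 2.** *Suppose there are a constant $C$ and a randomized polynomial-time algorithm that, for every graph $A$, given $A$ and $B\sim \mathrm C(A,p)$, outputs an element of $\mathcal P^*$ with probability at least $n^{-C}$. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof (Appendix A.2) uses the phenomenon of Neyman and Scott (1948). We build a gadget of constant size in which, after nuisance parameters are maximized out, the likelihood on average prefers the wrong value of a bit. Many such gadgets force the errors of the MLE to form a maximum cut of a prescribed graph.

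On these graphs the MLE is incorrect by design. The next two sections treat graphs on which it performs well.

## 3 Consistency of the maximum likelihood estimator

Arroyo et al. (2018) proposed statistics for assessing whether a given network is matchable. We formalize that task, together with the noisy form of graph isomorphism. Write $d_{\rm TV}$ for total variation distance.

**Definition 3.**

* *Matchability:* given $A$, distinguish $\mathrm{err}(A)\le n^{-2}$ from $\mathrm{err}(A)\ge1/2$.
* *Noisy Isomorphism:* given $A_0,A_1$ of the same order, decide whether $d_{\rm TV}(\mathrm C(A_0,p),\mathrm C(A_1,p))$ is at least $3/4$ or at most $1/4$.

We call a problem *complete* for $\mathsf{SZK_L}$ if it reduces in polynomial time to a problem in $\mathsf{SZK_L}$, and every problem in $\mathsf{SZK_L}$ reduces to it.

**Theorem 4.**

i. *Noisy Isomorphism is complete for $\mathsf{SZK_L}$ under randomized polynomial-time many-one reductions.*

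ii. *Matchability is complete for $\mathsf{SZK_L}$ under randomized polynomial-time reductions with nonadaptive queries.*

iii. *Suppose there are a constant $C$ and a randomized polynomial-time algorithm that recovers $P$ from $(A,B)$ with probability at least $n^{-C}$ whenever $\mathrm{err}(A)\le n^{-2}$. Then every problem in $\mathsf{SZK_L}$ is solvable in randomized polynomial time.*

The proof is in Appendix A.6. At $p=0$, the two problems ask whether a graph has a nontrivial automorphism and whether two graphs are isomorphic, and Babai's algorithm solves both. At any fixed noise level, a quasipolynomial algorithm for either would give one for quadratic residuosity. On the other hand, both problems have statistical zero-knowledge proofs. So neither is NP-hard under many-one reductions unless the polynomial hierarchy collapses (see Sahai and Vadhan, 2003).

Since finitely many graphs can be handled by exhaustive search, part iii has the following consequence.

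**Corollary 5.** *Suppose quadratic residuosity is not solvable in randomized polynomial time. For every randomized polynomial-time algorithm and every $C$, there is a sequence of graphs along which the MLE is strongly consistent and the algorithm finds $P$ with probability less than $n^{-C}$.*

## 4 Relaxed consistency

When a vanishing fraction of errors is tolerated, we can identify exactly the assumption on which hardness rests. Let $\mathrm{acc}(Q)=n^{-1}\mathrm{tr}(Q^TP)$ be the fraction of vertices that $Q$ matches correctly.

In this section objects are indexed by an integer $\kappa$. A *sequence of graphs* $(A_\kappa)$ has orders $\kappa\le n_\kappa\le\kappa^{O(1)}$. *Efficient* means computed by randomized circuits of polynomial size, so an efficient estimator may be tailored to $A_\kappa$ with unlimited preprocessing.

A *one-way function in $\mathsf{NC}^1$* is a sequence of maps $f_\kappa$, computed by Boolean formulas of polynomial total size, such that every efficient algorithm finds a preimage of $f_\kappa(x)$, for uniform $x$, with probability $\kappa^{-\omega(1)}$. Such functions exist under each of the standard assumptions on factoring, discrete logarithms and lattices (see Applebaum et al., 2006).

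**Theorem 6.** *The following are equivalent.*

a) *There is a one-way function in $\mathsf{NC}^1$.*

b) *There are $\delta>0$ and a sequence of graphs such that*
$$\mathbb P\Big(\min_{Q\in\mathcal P^*}\mathrm{acc}(Q)\ge 1-n_\kappa^{-\delta}\Big)\ge1-2^{-\Omega(\kappa)},$$
*while every efficient estimator has $\mathbb E\,\mathrm{acc}(\hat P)\le n_\kappa^{-\delta}$ for all large $\kappa$.*

c) *There are a constant $C$ and a sequence of graphs on which the expected accuracy of every efficient estimator is at least $\kappa^{-C}$ below that of the optimal estimator, for all large $\kappa$.*

The proof is in Appendix A.7. An inverse-polynomial gap at one noise level therefore implies, on other graphs, an essentially maximal gap at every noise level. Conversely, proving any such gap unconditionally would prove that one-way functions exist.

**Remark 7.** Theorems 4 and 6 share the following mechanism. The approximate symmetries of the graph act as hidden random variables, and a few vertex pairs report noisy functions of them. An error-correcting code run at capacity is decodable or opaque according to the fluctuation of its noise, so the channel releases a random set of keys. These keys unlock entries in the truth tables of a map $F$, shifted by a hidden vector. Too few keys reveal nothing, and too many may reveal everything. With inverse-polynomial probability the number is exactly right, and the observer learns $F(x)$ for one hidden uniform $x$. Threshold secret sharing over many copies makes these rare copies decisive.

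## 5 Discussion

Under standard assumptions, no general-purpose algorithm attains the statistical limits of the corrupting channel model, and no efficiently computable statistic decides matchability for every network. Efficient methods must therefore use some property of the graph beyond the consistency of the MLE.

Our hard graphs are engineered for a given $p$, and the reductions have large polynomial overhead. They give no lower bound for Erdős–Rényi graphs or for networks met in practice. They also violate the explicit sufficient condition of Arroyo et al. (2018), which for fixed $p$ requires a permutation moving $k$ vertices to change at least of order $k\log n$ pairs. We do not determine the complexity of matching under that stronger promise. Nor do we know whether hardness of exact recovery, as in Corollary 5, follows from one-way functions in $\mathsf{NC}^1$ alone.

## Appendix A. Proof of main results

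All objects below have size polynomial in a large parameter $\kappa$. *Negligible* means $2^{-\Omega(\kappa)}$, and *whp* means except with negligible probability. Two laws are *close* if their total variation distance is negligible. Recovery procedures need not be efficient unless we say so.

Several constructions use random coins. We bound their errors on average over the coins. By Markov's inequality, the errors are then negligible for all but a negligible fraction of fixed choices, and we work with such a choice.

### A.1 From schemes to graphs

**Definition 8.** A *scheme* consists of an integer $K\ge0$, a list of *masks* and a list of *outputs*. Each mask and each output has a *scope*, a subset of $[K]$ of size at most ten.

A *state* $\gamma=(g,w)$ consists of a vector $g\in\mathbb F_2^K$ and, for each mask $j$ with scope $S_j$, a function $w_j:\mathbb F_2^{S_j}\to\mathbb F_2$. A *table* with scope $S$ is an expression
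$$y^\gamma(s)=a(s+g)+\sum_{j\in J}w_j(s),\qquad s\in\mathbb F_2^S.\tag{2}$$
Here $a:\mathbb F_2^S\to\mathbb F_2$ is a fixed *public function*, $S_j\subseteq S$ for $j\in J$, and arguments are restricted to the relevant scope. The values $y^\gamma(s)$ are the *entries* of the table. Each output is a table.

The state is drawn uniformly. The *observation* $Y$ consists of two *readings* of each entry of each output, each flipped independently with probability $p$.

Sums of tables are tables. A mask with empty scope is a single bit, and we call it *scalar*. An MLE of a scheme is a state that disagrees with the fewest readings. Inequality (1) holds for schemes too.

**Proposition 9.** *From a scheme one can construct, in randomized polynomial time, a graph $A$ on whose vertices the states act as distinct permutations, with the following properties.*

i. *A randomized polynomial-time algorithm turns $Y$ into a pair $(B,\sigma)$ such that $P=\sigma\gamma$ is uniform and $B\sim\mathrm C(A,p,P)$.*

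ii. *Whp, $\mathcal P^*=\{\sigma\hat\gamma:\hat\gamma\text{ is an MLE of the scheme}\}$.*

iii. *Suppose two schemes differ only in their public functions, and their graphs $A_0,A_1$ are built with the same coins. Then $d_{\rm TV}(\mathrm C(A_0,p),\mathrm C(A_1,p))$ differs negligibly from the distance between the laws of their observations.*

The addition cells below are a variant of the gadget of Cai et al. (1992). Removing colors by means of random asymmetry goes back to O'Donnell et al. (2014).

*Proof.* **A colored graph.** The *registers* are the masks and, for each output, the partial sums $0,\ w_{j_1},\ w_{j_1}+w_{j_2},\dots$ in (2). Each partial sum is a separate register with the scope of that output. Form a graph with the following color classes, called *cells*.

* There is a cell $\{\star\}$, and a cell $\mathbb F_2$ for each $i\in[K]$.
* A register with scope $S$ has a cell $\mathbb F_2^S\times\mathbb F_2$. For $i\in S$, its point $(s,b)$ is joined to the point $s_i$ of the $i$th cell. In each zero register, the points $(s,0)$ are also joined to $\star$.
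* Each addition $v''=v+v'$ in an output with scope $S$ has a cell $\mathbb F_2^S\times\mathbb F_2^2$. Its point $(s,b,b')$ is joined to $(s,b)$, $(s,b')$ and $(s,b+b')$ in the cells of $v$, $v'$ and $v''$ respectively.
* Optionally, a list $z_1,\dots,z_j$ of scalar masks, with $j=O(\log\kappa)$, has a *payload* cell $\mathbb F_2^j$. Its point $x$ is joined to the point $x_i$ in the cell of $z_i$, for each $i$. Payloads are used only in Appendix A.7.

Add isolated singleton cells so that the point set $\mathcal X$ has size $M\ge\kappa$. Let $\Gamma$ be the group of automorphisms that preserve every cell.

An element of $\Gamma$ adds some $g_i$ in the $i$th cell. It therefore acts on a register cell by
$$(s,b)\mapsto(s+g,\ b+v(s+g))$$
for some function $v$. The edges to $\star$ force $v=0$ in the zero registers, and the addition cells force $v''=v+v'$. The action on addition cells is then determined, and a payload cell is translated by $(z_1,\dots,z_j)$. Conversely, every state gives such an automorphism. We identify $\Gamma$ with the set of states.

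**The graph $A$.** Put $R=M^4$ and take the vertex set $\mathcal X\times[R]$, so $n=M^5$. Call $\mathcal X\times\{r\}$ *layer* $r$. For $r<r'$, the *class* of the pair $\{(x,r),(x',r')\}$ records $r$, $r'$, the cell of $x$, the cell of $x'$, and whether $x,x'$ are equal, adjacent or neither. An independent fair coin for each class decides whether all or none of its pairs are edges.

Each pair within a layer forms a class by itself. The only edges of this kind lie in layer 1. There, for each output with public function $a$ and each $s$, we join $\star$ to $(s,a(s))$ in the cell of the output's last register. Call the pairs $\{\star,(s,0)\}$ and $\{\star,(s,1)\}$ of layer 1 the *reading pairs* of this entry.

**Part i.** Let $\Gamma$ act on all layers simultaneously. The relabeled graph $\gamma A$ agrees with $A$ outside the reading pairs, and it joins $\star$ to $(s,y^\gamma(s))$. After corruption, the two reading pairs of an entry are therefore two readings of it, one of them complemented. Given $Y$, fill the reading pairs accordingly, fill all other pairs by corrupting $A$, and apply an independent uniform permutation $\sigma$.

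**Part ii.** All elements of $P\Gamma=\sigma\Gamma$ have the same disagreements outside the reading pairs. So it suffices to show that $\mathcal P^*\subseteq P\Gamma$ whp.

Let $\Delta(\pi)$ be the number of pairs $e$ with $A(e)\ne A(\pi e)$. The permutation $P\pi$ fits at least as well as $P$ only if at least half of $\Delta(\pi)$ specified pairs are flipped. By the Chernoff bound, as in Arroyo et al. (2018), this has probability at most $\theta^{\Delta(\pi)}$, where $\theta=2\sqrt{p(1-p)}<1$.

Fix $\pi\notin\Gamma$. Call two layers *intact* if $\pi$ preserves the class of every pair between them. We claim that $\pi$ then acts on both as the same element of $\Gamma$. Call the copy of a cell in a layer a *block*. If $u$ lies in one of the two layers, then for every $u'$ in the other, $\pi u$ lies in the block of $u$ or in that of $u'$. A layer has at least two blocks, so $\pi u$ lies in the block of $u$. Preservation of equality now shows that $\pi$ induces the same permutation on both layers. Preservation of adjacency shows that this permutation is in $\Gamma$.

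Choose an element of $\Gamma$ that agrees with $\pi$ on the largest number of whole layers, and let $j\ge1$ be the number of remaining layers. No other element agrees with $\pi$ on more than $R/2$ layers. So each remaining layer fails to be intact with at least $R/2$ layers. Hence at least $jR/4$ pairs between layers change class under $\pi$.

A class contains at most $M^2$ pairs. We can therefore greedily select $jR/(16M^2)=jM^2/16$ of these pairs $e$ so that all the classes of the $e$ and the $\pi e$ are distinct. For the selected pairs, the events $A(e)\neq A(\pi e)$ are independent, each with probability $1/2$. At most $M!\,R^jn^{jM}\le n^{3jM}$ permutations have a given $j$. Thus
$$\mathbb P(\mathcal P^*\not\subseteq P\Gamma)\le\sum_{j\ge1}n^{3jM}\Big(\frac{1+\theta}2\Big)^{jM^2/16}=2^{-\Omega(M^2)}.\tag{3}$$

**Part iii.** The algorithm of part i is the same for both schemes, which gives one inequality. For the other, $A_0$ and $A_1$ differ in at most $M$ pairs, so the likelihood ratio between the two laws of $(P,B)$ is at most $p^{-M}$. By (3), solving the GMP for $(A_0,B)$ identifies the coset $P\Gamma$ whp under either law. Undo a uniform element $P\gamma'^{-1}$ of this coset and inspect the reading pairs. Since $\gamma'$ is uniform and independent of the noise, the result has the law of the corresponding observation. ∎

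### A.2 Proof of Theorem 2

We use schemes with $K=0$, whose outputs are linear forms in scalar masks. Describe a candidate state by its difference $x$ from the true state. Up to a term independent of $x$, an output $f$ contributes $2\varepsilon\,\mathbb 1\{f(x)=1\}$ disagreements. Here $\varepsilon\in\{1,0,-1\}$ is one minus the number of its flipped readings. We say that the output puts *weight* $\varepsilon$ on $f$. The weights of different outputs are independent, and
$$0<\mathbb E\varepsilon=1-2p<\chi:=\mathbb P(\varepsilon\neq0)=1-2p+2p^2.$$

**Large weights of random sign.** Given a form $f$, take fresh masks $y_1,\dots,y_{d-1}$ and the outputs $y_1,\dots,y_{d-1}$ and $f+\sum_i y_i$. Minimizing over the fresh masks leaves the weight $\varepsilon_1\cdots\varepsilon_d$ on $f$. Indeed, if some $\varepsilon_i$ vanishes, the minimum does not depend on $f(x)$. Otherwise the preferred value of $f(x)$ is the parity of the number of negative $\varepsilon_i$, and the other value costs one unit more.

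This product equals $\pm1$ with probability $(\chi^d\pm(1-2p)^d)/2$. As $d\to\infty$, the total weight $V$ of $\lceil\mu\chi^{-d}\rceil$ independent copies therefore converges in law to a difference of two independent Poisson$(\mu/2)$ variables. For any fixed $t$, taking $\mu$ and then $d$ large makes both $\mathbb P(V>t)$ and $\mathbb P(V<-t)$ arbitrarily close to $1/2$.

**A weight with negative mean.** Given $f$, take fresh masks $x_1,x_2,x_3$ and do the following.

* Output each $x_i$ a total of $r$ times, giving weights $W_1,W_2,W_3$.
* Put weights $V_1$ on $x_1+x_2$ and $V_2$ on $x_2+x_3$ by the previous construction.
* Output $f+x_1+x_2+x_3$ once, giving weight $\varepsilon$.

Let $Z$ be the weight left on $f$ after minimizing over all fresh masks. Only the last output involves $f$, so $|Z|\le1$.

Suppose that $|V_1|,|V_2|>3r+1$, that each $W_i$ is within 20% of $r(1-2p)$, and that $r$ is large. Then the signs of $V_1,V_2$ dictate $x_1+x_2$ and $x_2+x_3$. Of the two complementary triples that remain, the one with at most one nonzero coordinate wins, whatever the value of $f(x)$. It has even parity only when $V_1,V_2>0$. So $Z=\varepsilon$ in that case, and $Z=-\varepsilon$ in the other three.

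Choosing $r$, $\mu$ and $d$ large in this order makes $\mathbb EZ$ arbitrarily close to $-(1-2p)/2$. Fix these constants so that $\mathbb EZ=-\omega<0$.

**The reduction.** Take a Max-Cut instance with $\kappa$ edges and no isolated vertices. Use a mask $x_u$ for each vertex. For each edge $uv$, attach $\kappa^3$ copies of the last gadget to $x_u+x_v$. By Hoeffding's inequality, whp every edge has total weight within $\omega\kappa^2/3$ of $-\omega\kappa^3$. Every cut then has weight within $\omega\kappa^3/3$ of $-\omega\kappa^3$ times its size. So the errors $(x_u)$ of every MLE form a maximum cut.

Sample the state and the observation, apply Proposition 9, and run the assumed algorithm. Since we know $\sigma$ and $\gamma$, we obtain a maximum cut with probability at least $n^{-C}/2$. Repeating and keeping the largest cut gives $\mathsf{NP}=\mathsf{RP}$. ∎

### A.3 Two coding lemmas

The first lemma is a standard form of wiretap coding (Wyner, 1975).

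**Lemma 10.** *Let $e\in\mathbb F_2^N$ be random with side information $\xi$, and put $I=-\log\mathbb P(e\mid\xi)$. Let $G:\mathbb F_2^{\ell+r}\to\mathbb F_2^N$ be a random linear map. For a message $m\in\mathbb F_2^\ell$ and an independent uniform pad $\rho\in\mathbb F_2^r$, observe $(G(m,\rho)+e,\ \xi)$. The following hold, with errors that do not depend on $m$.*

i. *Some decoder whp returns $(m,\rho)$ if $I\le N-r-\ell-\kappa$, and returns nothing otherwise.*

ii. *Replacing $G(m,\rho)$ by an independent uniform string, on the event $I\ge N-r+2\kappa$, changes the law of the observation negligibly.*

*Proof.* By translation we may take $m=0$.

For part i, the decoder looks for a pair whose implied noise has conditional probability at least $2^{-(N-r-\ell-\kappa)}$. There are at most $2^{N-r-\ell-\kappa}$ such noise vectors. The noise implied by a wrong pair is uniform over the choice of $G$. So some wrong pair qualifies with probability at most $2^{-\kappa}$.

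For part ii, fix $\xi$. Let $\nu$ be the conditional law of $e$ restricted to the event, with total mass $|\nu|$. Let $\nu_G$ be its convolution with the law of $G(0,\rho)$. Separating equal and unequal pads gives
$$\mathbb E_G\sum_y\big(\nu_G(y)-|\nu|2^{-N}\big)^2\le2^{-r}\max_y\nu(y)\le2^{-N-2\kappa}.$$
By Cauchy–Schwarz, the expected $\ell_1$ distance is at most $2^{-\kappa}$. ∎

Let $U$ be a uniform bit and $E,E'$ be Bernoulli$(p)$ bits, all independent. Let $Z$ consist of $2^{11}$ further independent readings of $U$. With addition in $\mathbb F_2$, put
$$h=H(E\mid E+E'),\qquad h'=H(U+E\mid E+E',Z).$$
Then $h<h'\le1$. Indeed, $h'-h$ is the mutual information between $U$ and $U+E$ given $(E+E',Z)$. It is positive because, given $E+E'=0$ and any $Z$, the bit $U$ is nondegenerate and $E$ is biased and independent of $U$.

Fix a rational $\beta\in(1-h',1-h)$, and let $N_0$ be a large constant multiple of $\kappa$. Let $G_0$ be as in Lemma 10, with $N=N_0$, $\ell=1$ and $r=\lfloor\beta N_0\rfloor$.

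To *lock* a table $m$ of scope $S$ with *key scope* $S'$, introduce a *key* $u$ of $N_0$ fresh masks with scope $S'$, and a pad $\rho$ of $r$ fresh masks with scope $S\cup S'$. Then add the $N_0$ outputs
$$u+G_0(m,\rho),$$
with scope $S\cup S'$. Several entries share one value of the key, so a plain one-time pad would reveal their differences. The noise prevents this.

**Lemma 11.** *Fix $s'\in\mathbb F_2^{S'}$, and consider the entries $s$ of a lock that extend $s'$.*

i. *From $u(s')$ and the readings, all the values $m(s),\rho(s)$ can be recovered whp.*

ii. *For uniform $u(s')$ and uniform pads, replacing all the $m(s)$ by zero changes the law of these readings negligibly.*

*Proof.* Two readings with noise $e,e'$ are equivalent to the first reading together with $\xi=e+e'$. By Hoeffding's inequality, $I/N_0$ is whp within any fixed distance of $h$. So part i follows from Lemma 10.i.

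For part ii, change the at most $2^{10}$ entries one at a time, conditioning on the pads of the others. The other entries then supply fewer than $2^{11}$ readings of $u(s')$, and we may give the observer exactly $2^{11}$. The entry being changed has noise $u(s')+e$, for which $I/N_0$ is whp within any fixed distance of $h'$. Apply Lemma 10.ii to both values of the entry. ∎

### A.4 Encoding a pair of distributions

A *local sampler* is a map between bit strings, evaluated on a uniform input, in which each output bit depends on at most four input bits.

**Proposition 12.** *From local samplers $D_0,D_1$ of equal output length one can construct, in randomized polynomial time, a scheme $\Sigma$ with distinguished scalar masks $z\in\mathbb F_2^\kappa$. Conditionally on each value of $z$, the following hold.*

i. *If $d_{\rm TV}(D_0,D_1)\ge1-2^{-\kappa}$, then a fixed estimator recovers $z$ from $Y$ whp.*

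ii. *There is a polynomial-time algorithm $\mathrm{Sim}$, drawing independent samples from two sources, such that $\mathrm{Sim}^{D_0,D_1}(z)$ is close to $Y$ and $\mathrm{Sim}^{D_0,D_0}(z)$ is close to $\mathrm{Sim}^{D_0,D_0}(0)$.*

iii. *The state can be recovered whp from $Y$ and the scalar masks.*

Keys that select rows of truth tables come from garbled circuits (Yao, 1986). Fluctuations of the noise were used to transmit whole strings at random by Agrawal et al. (2020), in the one-way communication model of Garg et al. (2015). There the sender may perform any private computation. Here only the expressions (2) are available.

*Proof.* For bits $b_i$ and sampler inputs $x_i$, define
$$F(b_1,x_1,\dots,b_\kappa,x_\kappa)=\big(D_{b_1}(x_1),\dots,D_{b_\kappa}(x_\kappa),\ b_1,\dots,b_\kappa\big).$$
Let $k\ge\kappa$ be its number of input bits. We regard each output bit as depending on exactly nine of them.

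The scheme has $T_0=\kappa k$ *units*. Each unit owns $k^2$ ordered coordinates of $g$, called *positions*. Each position $t$ has two *rails* $(t,0)$ and $(t,1)$, which the noise will make *open*, *closed* or *unclear*. A unit is *unclear* if one of its rails is. Otherwise it is

* *short* if fewer than $k$ positions have an open rail;
* *exact* if exactly $k$ rails are open, and they lie at distinct positions;
* *long* in the remaining cases.

Consider an ideal unit, whose rails are independently open with probability $1/(2k)$ and otherwise closed. Let $\alpha$ be the probability that it is exact or long. The probability that it is exact is
$$\lambda=\binom{k^2}{k}k^{-k}\Big(1-\frac1{2k}\Big)^{2k^2-k}\ge\frac{k^ke^{-k}}{2\,k!}\ge\frac1{6\sqrt k}.\tag{4}$$
Put $\tau=\lceil(\alpha-\lambda/2)T_0\rceil$.

We use the threshold secret sharing of Shamir (1979) over $\mathbb F_{2^\kappa}$. Its shares are $\mathbb F_2$-linear in the secret and the random coefficients. A set of shares that meets the threshold determines the secret, and a smaller set has a law independent of it.

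**Step 1: outer sharing.** Share $z$ among the units with threshold $\tau$, using fresh scalar masks as coefficients. For a given unit, let $\zeta$ be its share, prefixed with zeros to the output length of $F$.

**Step 2: inner sharing.** Suppose the output bit $F_j$ reads the inputs $i_1<\dots<i_9$. For all positions $q_1<\dots<q_9$ of the unit, consider the table
$$m_{j,q}(s)=F_j(s_{q_1}+g_{q_1},\dots,s_{q_9}+g_{q_9})+\zeta_j .$$
Call a set of positions of the unit *authorized* for this table if it contains $t_1<\dots<t_k$ with $t_{i_l}=q_l$ for all $l$. Discard the table if no set is authorized.

Being authorized is a conjunction of threshold conditions on disjoint sets: one for each $q_l$, and one for each of the ten intervals they delimit. Split $m_{j,q}(s)$ into random summands, one for each nonvacuous condition, and share each summand according to its condition. The random coefficients are fresh masks with scope $\{q_1,\dots,q_9\}$, so different entries are shared independently. An authorized set determines the entry, and any other set has shares whose law is independent of it.

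Each bit of the share of a position $t$ is a table. Lock it with key scope $\{t\}$. All scopes have size at most ten.

**Step 3: rails.** Let $u^t$ be the concatenation of all keys with scope $\{t\}$, padded with fresh masks to a common length $\ell$. Put $N_1=\kappa(\ell+\kappa)^2k^5$. Add the $N_1$ outputs $G_1(u^t,\rho^t)$, where $G_1$ is a random linear map and $\rho^t$ consists of $r_1$ fresh masks with scope $\{t\}$.

Rail $(t,b)$ consists of the entries of these outputs at $s_t=b$. Let $e,e'$ be the noise in its two readings, and put $I=-\log\mathbb P(e\mid e+e')$. The rail is open if $I\le N_1-r_1-\ell-\kappa$, closed if $I\ge N_1-r_1+2\kappa$, and unclear otherwise. These statuses are independent of each other and of the state.

The variable $I$ is a sum of $N_1$ independent copies of a bounded nonconstant variable with mean $h<1$. Its law is determined by a trinomial count, so the probability of being open can be computed in polynomial time. Choose $r_1$ to bring this probability nearest to $1/(2k)$. By the Berry–Esseen theorem, the discrepancy is $O(N_1^{-1/2})$, and a rail is unclear with probability $O((\ell+\kappa)N_1^{-1/2})$.

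A unit can therefore be coupled to an ideal one with failure probability $O((\kappa k)^{-1/2})=o(\lambda)$. By (4), $T_0\lambda^2\ge\kappa/36$. Hoeffding's inequality now shows that whp
$$\#\{\text{long or unclear units}\}<\tau\le\#\{\text{long or exact units}\}.\tag{5}$$

**Step 4: sealing.** Lock every mask introduced so far, and every table $s_t+g_t$, with empty key scope.

**Part iii.** The keys of Step 4 are scalar. Given them, Lemma 11.i recovers $g$, all earlier masks, and the pads of Step 4.

**Part i.** By Lemma 10.i, whp we identify the open rails and obtain their keys. In a unit with open rails at $k$ or more positions, take the first $k$ such positions $t_1<\dots<t_k$, and the first open rail $(t_i,s_{t_i})$ at each.

For each $j$, put $q=(t_{i_1},\dots,t_{i_9})$. By Lemma 11.i we obtain the shares of $m_{j,q}(s)$ held by these $k$ positions, which form an authorized set. Thus we learn
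$$F(x)+\zeta,\qquad x=(s_{t_i}+g_{t_i})_{i\le k}.\tag{6}$$
The choice of rails depends only on the noise, so $x$ is uniform. The optimal test between $D_0$ and $D_1$ determines every $b_i$ whp, and the last $\kappa$ bits of (6) then give the share. By (5), we obtain enough shares to determine $z$.

**Part ii.** Sample the state and the noise, and make the following changes in order.

1. Replace the contents of all locks of Step 4 by zero. Their keys occur nowhere else, so Lemma 11.ii applies.
2. On each closed rail, replace the codeword by a uniform string, using Lemma 10.ii.
3. For each closed rail $(t,b)$, each value $u(b)$ of a key with scope $\{t\}$ now occurs only in its own lock. Replace the contents of that lock at $s_t=b$ by zero, using Lemma 11.ii.
4. In a short or exact unit, the share of $m_{j,q}(s)$ held by a position $t$ now matters only if $t$ has an open rail, which must be $(t,s_t)$ when $t$ is one of the $q_l$. If these positions are not authorized, replace $m_{j,q}(s)$ by zero.

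In the first three changes, we apply each lemma conditionally on all randomness other than the pads, noise and (for locks) key value concerned. There are polynomially many applications, so the total change in law is negligible. The fourth change does not alter the law.

After these changes, a short unit does not involve its share $\zeta$. In an exact unit, the only surviving entries are the bits of (6), so the unit involves $g$ and $\zeta$ only through $F(x)+\zeta$.

The algorithm $\mathrm{Sim}$ runs this modified experiment. In each exact unit it generates $F(x)$ by choosing uniform bits $b_i$ and drawing one sample from source $b_i$ for each $i$.

If both sources are $D_0$, the samples are independent of the $b_i$, and the resulting vector has a law independent of $\zeta$. Only the shares of long or unclear units then matter. By (5), whp there are fewer than $\tau$ of them, and their joint law does not depend on $z$. ∎

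### A.5 Removing the remaining uncertainty

The observation of $\Sigma$ leaves much of the state undetermined, so its graph is not matchable. We remove a controlled amount of this uncertainty by repetition and hashing, following Slepian and Wolf (1973) and Goldreich et al. (1999). Property iii matters here, because arbitrary parities of scalar masks are tables.

Let $\Sigma$ be any scheme with property iii of Proposition 12, and put $\eta=H(\gamma\mid Y)$. Let $\Lambda$ be the number of its readings plus the number of bits in a state, so $0\le\eta\le\Lambda$. Put $T=\kappa\Lambda^2$.

For an integer $0\le L\le\Lambda+1$, the scheme $\Sigma[L]$ consists of $T$ independent copies of $\Sigma$ and $LT$ uniformly random parities of all their scalar masks. Each parity is output $\kappa T\Lambda$ times. Write $\boldsymbol\gamma$, $\mathbf c$ and $\mathbf Y$ for the states, scalar masks and observations of the $T$ copies, and $\phi(\mathbf c)$ for the parities.

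**Lemma 13.**

i. *If $L\ge\eta+1$, the state of $\Sigma[L]$ can be recovered whp.*

ii. *If $L\le\eta-1$, every estimator recovers the state with negligible probability. Moreover, $(\mathbf Y,\phi(\mathbf c))$ is close to $\mathbf Y$ paired with an independent uniform string.*

iii. *Suppose $L\ge\eta-2$, and some scalar masks $z$ of $\Sigma$ can be recovered whp from $Y$. Then whp every MLE of $\Sigma[L]$ has the correct $z$ in all but at most $T/\sqrt\kappa$ copies.*

*Proof.* In one copy, with scalar masks $c$,
$$0\le-\log\mathbb P(c\mid Y)\le-\log\mathbb P(\gamma\mid Y)=O(\Lambda).$$
By property iii and Fano's inequality, $H(c\mid Y)=\eta-o(1)$. So by Hoeffding's inequality, whp
$$2^{-(\eta+1/2)T}\le\mathbb P(\boldsymbol\gamma\mid\mathbf Y)\le\mathbb P(\mathbf c\mid\mathbf Y)\le2^{-(\eta-1/2)T}.\tag{7}$$
Also, whp the correct readings of each parity outnumber the incorrect ones by more than $T\Lambda$. In that case the readings reveal $\phi(\mathbf c)$, and every MLE has the correct parities.

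For part i, at most $2^{(\eta+1/2)T}$ values of $\mathbf c$ satisfy the lower bound in (7). Each wrong value has the correct parities with probability $2^{-LT}$. So $\mathbf c$, and then the state, is determined whp.

For part ii, give the estimator $\phi(\mathbf c)$ itself and fix its randomness. For each $\mathbf Y$ it has at most $2^{LT}$ possible answers. Its probability of succeeding while (7) holds is therefore at most $2^{-T/2}$. The second claim follows from (7) and the leftover hash lemma (Håstad et al., 1999). That lemma says that a random linear map onto $m$ bits sends a source of min-entropy $m+t$ to within $2^{-t/2}$ of uniform, on average over the map.

For part iii, apply the estimator of $z$ in each copy. Let $\mathcal B$ be the set of states that disagree with these estimates in more than $T/\sqrt\kappa$ copies. By independence of the copies,
$$\mathbb E\,\mathbb P(\boldsymbol\gamma\in\mathcal B\mid\mathbf Y)\le2^{T}2^{-\Omega(T\sqrt\kappa)}.$$
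Whp all the estimates are correct. An MLE in $\mathcal B$ then has wrong scalar masks and correct parities. Its posterior probability given $\mathbf Y$ is at least that of the true state, and so at least $2^{-(\eta+1/2)T}$. The expected number of states in $\mathcal B$ with these three properties is at most
$$2^{T}2^{-\Omega(T\sqrt\kappa)}\,2^{(\eta+1/2-L)T},$$
which is negligible. ∎

### A.6 Proof of Theorem 4

Dvir et al. (2011) showed that two problems, on pairs of samplers whose output bits are given by branching programs, are complete for $\mathsf{SZK_L}$. *Statistical Difference* asks whether the total variation distance is at least $2/3$ or at most $1/3$. *Entropy Difference* asks which sampler has the larger entropy, given a difference of at least one.

The polarization of Sahai and Vadhan (2003) improves the first promise to
$$d_{\rm TV}(D_0,D_1)\ge1-2^{-\kappa}\quad\text{or}\quad d_{\rm TV}(D_0,D_1)\le2^{-\kappa},\tag{8}$$
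where $\kappa$ is the length of the original instance. It uses only independent repetitions and selection by random bits of prescribed parity, so it preserves branching programs of polynomial size.

Applebaum et al. (2006) convert a map $f$ computed by branching programs, in polynomial time, into a map $\hat f(x,r)$ whose output bits each depend on at most four input bits. For uniform $r$, the value $\hat f(x,r)$ determines $f(x)$, and its law depends only on $f(x)$. Applying this to $(b,x)\mapsto D_b(x)$ and then fixing $b$ preserves the distance. So deciding (8) for local samplers is $\mathsf{SZK_L}$-hard.

**Upper bounds.** Given $A$, sample $P$ by ranking independent $n$-bit keys, and each flip by comparing an $n$-bit number with $p$. Comparison, counting and selection have formulas, and hence branching programs, of polynomial size. This samples $(P,B)$ within distance $O(n^22^{-n})$, which changes entropies by $o(1)$. Thus Noisy Isomorphism reduces to Statistical Difference, with small $n$ handled by exhaustive search.

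If $\mathrm{err}(A)\le n^{-2}$, Fano's inequality gives $H(P\mid B)=o(1)$. If $\mathrm{err}(A)\ge1/2$, then (1) and Jensen's inequality give $H(P\mid B)\ge\log(4/3)>0.4$. Compare ten copies of $(P,B)$ with ten copies of $B$ followed by two uniform bits. This reduces Matchability to Entropy Difference.

**Hardness in part i.** Apply Proposition 12 to samplers satisfying (8). Fix $z$ to the all-zero and all-one strings, absorbing it into the public functions, and call the resulting schemes $\Sigma^0$ and $\Sigma^1$. In the first case of (8), their observations can be told apart whp by Proposition 12.i. In the second case, they are close by Proposition 12.ii. Proposition 9.iii transfers both conclusions to graphs.

**Hardness in part ii.** Let $\eta$ and $\eta^0$ be the conditional entropies of the states of $\Sigma$ and $\Sigma^0$ given their observations. The masks $z$ enter (2) additively, so an observer who knows $z$ can subtract its contribution. Hence $\eta^0=H(\gamma\mid Y,z)$, and
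$$\eta-\eta^0=H(z\mid Y).$$
By Proposition 12, this is $o(1)$ in the first case of (8) and $\kappa-o(1)$ in the second.

Let $A[L]$ be the graph of $\Sigma[L]$. If $L\ge\eta+1$, then Lemma 13.i, inequality (1) and Proposition 9.ii show that $\mathrm{err}(A[L])$ is negligible, and so below $n^{-2}$. If $L\le\eta-1$, then Lemma 13.ii and Proposition 9.i show that every estimator finds $P$ with negligible probability. In particular, $\mathrm{err}(A[L])\ge1/2$.

Query the oracle on $A[L]$ for all $0\le L\le\Lambda+1$. Whatever it answers outside its promise, the least $L$ declared matchable lies in $(\eta-1,\eta+2)$. Estimate $\eta^0$ in the same way, and compare the difference of the estimates with $\kappa/2$.

**Part iii.** Replace the oracle by the following test. Sample $n^{C+1}$ independent pairs $(P,B)$, and declare the graph matchable if the assumed algorithm recovers $P$ at least once. Whp the test accepts $A[L]$ for $L\ge\eta+1$ and rejects it for $L\le\eta-1$, and likewise for $\Sigma^0$. The reduction in part ii used nothing more. ∎

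### A.7 Proof of Theorem 6

We use two known facts.

1. If there is a one-way function in $\mathsf{NC}^1$, then there is a length-increasing local sampler whose output no efficient algorithm distinguishes from uniform with advantage more than $\kappa^{-\omega(1)}$ (Haitner et al., 2013; Applebaum et al., 2006).
2. Call $(f_\kappa)$ *distributionally one-way* if there is $C'$ such that, for every efficient $\mathcal I$ and all large $\kappa$, the laws of $(\mathcal I(f_\kappa(x)),f_\kappa(x))$ and $(x,f_\kappa(x))$ are at distance at least $\kappa^{-C'}$. Such a function in $\mathsf{NC}^1$ yields a one-way function in $\mathsf{NC}^1$ (Impagliazzo and Luby, 1989; see Applebaum et al., 2006, for the depth).

**a) implies b).** Let $D_0$ consist of $\kappa$ independent outputs of the sampler in fact 1, and let $D_1$ be uniform of the same length. These are indistinguishable by efficient algorithms. Counting the support of $D_0$ gives $d_{\rm TV}(D_0,D_1)\ge1-2^{-\kappa}$.

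Take $\Sigma$ from Proposition 12, and form $\Sigma[L]$ with $L=\max(0,\lfloor\eta\rfloor-1)$. Let $M_0$ be the number of points in its colored graph, and put $j=\lceil\log M_0\rceil$. In each of the $T$ copies, attach a payload cell to the first $j$ bits of $z$. Let $A_\kappa$ be the graph given by Proposition 9. Payload vertices make up all but a fraction $1/T$ of its vertices, and they are split equally among the copies.

A state with the correct $z$ in a copy matches every payload vertex of that copy. By Lemma 13.iii and Proposition 9.ii, whp every $Q\in\mathcal P^*$ therefore satisfies
$$\mathrm{acc}(Q)\ge1-\kappa^{-1/2}-1/T.$$

Now let $\hat P$ be efficient. Given an observation of $\Sigma[L]$, form $(B,\sigma)$ and choose a uniform payload vertex. If $\hat P$ matches it correctly, its displacement under $\sigma^{-1}\hat P$ equals the first $j$ bits of $z$ in its copy. So we can efficiently guess these bits, for a uniformly chosen copy, with probability at least $\mathbb E\,\mathrm{acc}(\hat P)-1/T$.

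We bound this probability by three replacements.

* Replace the parities, if there are any, by uniform bits. Whp the values of $z$ are functions of $\mathbf Y$, so Lemma 13.ii shows that the success probability changes negligibly. Everything outside the chosen copy can now be sampled independently and efficiently.
* Replace the observation of the chosen copy by $\mathrm{Sim}^{D_0,D_1}(z)$. The change is negligible.
* Replace this by $\mathrm{Sim}^{D_0,D_0}(z)$, one sample at a time. By indistinguishability, the change is $\kappa^{-\omega(1)}$.

The input is now close to being independent of $z$. Hence
$$\mathbb E\,\mathrm{acc}(\hat P)\le 1/T+2^{-j}+\kappa^{-\omega(1)}=O(1/\kappa).$$
Since $n_\kappa=\kappa^{O(1)}$, statement b) follows for a small enough $\delta$.

**b) implies c).** This is immediate.

**c) implies a).** Let $f_\kappa$ map the random bits of the sampler in Appendix A.6, for the graph $A_\kappa$, to $B$. This function is in $\mathsf{NC}^1$. By fact 2, it suffices to show that it is distributionally one-way.

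Suppose it is not, and take $C'>\max(C,1)$. For infinitely many $\kappa$, an efficient algorithm then produces from $B$ a permutation $P'$ such that $(P',B)$ is within distance $O(\kappa^{-C'})$ of $(P,B)$.

Average $\kappa^{3C'}$ independent runs. Whp this estimates every entry of $\mathbb E[P'\mid B]$ to within $\kappa^{-C'}$. Solve the linear assignment problem for the averaged matrix. The solution has expected accuracy within $O(\kappa^{-C'})$ of the optimum when measured against $P'$. The expected accuracy of any estimator changes by $O(\kappa^{-C'})$ when $P'$ is replaced by $P$. So this efficient estimator is within $O(\kappa^{-C'})$ of optimal for infinitely many $\kappa$, contradicting c). ∎
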